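# Weisfeiler and Lehman Go Chordal: What Simplicial Message Passing Can Count

Claude

*Autonomous unpublished manuscript*

## Abstract

Lifting a graph to its clique complex is a standard way to strengthen message passing. Bodnar et al. proved that the resulting Simplicial Weisfeiler-Lehman (SWL) test is strictly stronger than WL and separates some graphs that 3-WL does not. These comparisons leave open what the test computes. We show that the weakest family of homomorphism counts that simulates $p$-dimensional SWL is given by the chordal graphs with clique number at most $p+1$. This locates SWL against every $k$-WL test, even when that test is supplied with finitely many subgraph counts. In dimension two we classify all patterns whose homomorphism counts or subgraph counts SWL determines. Some chordal patterns are missed in every dimension, so for $p\ge2$ no family of homomorphism counts has exactly the power of SWL. Finally, we prove that SWL counts a certain family of split graphs if and only if the reconstruction conjecture holds for multigraphs.

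## 1. Introduction

The Weisfeiler-Lehman (WL) test bounds the distinguishing power of message passing on graphs (Xu et al., 2019; Morris et al., 2019). Bodnar et al. (2021) went beyond this bound by passing messages between cliques. Their Message Passing Simplicial Networks (MPSNs) match a colour refinement procedure, SWL. By their Theorems 7 and 8, SWL on clique complexes is strictly more powerful than WL and is not less powerful than 3-WL.

Both separations use graphs with different numbers of cliques, so they do not reveal what the refinement adds to the lifting. Later work describes SWL in terms of the complex, through its Hasse graph (Vialle et al., 2026; Baris, 2026) or a logic over its cells (Akbari et al., 2026). We ask what SWL knows about the input graph. For $k$-WL and many graph architectures, the answer is a family of patterns whose homomorphism counts carry exactly the same information as the test (Dvořák, 2010; Zhang et al., 2024).

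For SWL, two different families arise. The patterns needed to *simulate* the test are the chordal graphs, with clique number bounded according to the dimension (Theorem 2). The patterns that the test can *count* form a smaller family. We determine it completely in dimension two, and among $K_4$-free patterns in every higher dimension (Theorem 5). The gap arises because a simplex is an unordered set: the colour of an edge need not record which way round two structures are glued to it. We also show that deciding the question for all patterns in all dimensions would settle the reconstruction conjecture for multigraphs (Theorem 8). The Appendix contains the proofs.

## 2. Background

Graphs are finite and simple unless called multigraphs. A graph is *chordal* if it has no induced cycle of length at least four.

SWL starts from a constant colouring of the simplices of a complex. In each round, the new colour of $\sigma$ encodes its old colour and four multisets:

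- the colours of its boundary simplices;
- the colours of its co-boundary simplices;
- the colour pairs of $(\tau,\sigma\cap\tau)$, for $\tau$ sharing a boundary simplex with $\sigma$;
- the colour pairs of $(\tau,\sigma\cup\tau)$, for $\tau$ sharing a co-boundary simplex with $\sigma$.

We write $\mathcal K\equiv\mathcal L$ if the colour histograms of two complexes agree in every round and dimension.

For $1\le p\le\infty$, let $\mathrm{Cl}_p(G)$ be the complex of cliques of $G$ with at most $p+1$ vertices. The test $\mathrm{SWL}_p$ runs SWL on this complex, and $G\equiv_pH$ means $\mathrm{Cl}_p(G)\equiv\mathrm{Cl}_p(H)$. We index $k$-WL as Bodnar et al. do, so 2-WL has the power of WL. For a class $\mathcal F$ of graphs, $G\approx_{\mathcal F}H$ means that $\hom(F,G)=\hom(F,H)$ for all $F\in\mathcal F$.

**Definition 1.** A test or equivalence relation *determines* a graph parameter if equivalent graphs have the same value of it. A test *counts* $F$ if it determines $\hom(F,\cdot)$.

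We use four known results.

- **(F1)** The functions $\hom(F,\cdot)$, for pairwise non-isomorphic $F$, are linearly independent. The same holds for root-preserving counts $\hom^\bullet(P,\cdot)$ on rooted graphs (Lovász, 2012).
- **(F2)** For $k\ge2$, two graphs are $k$-WL equivalent iff they have equal homomorphism counts from all graphs of treewidth less than $k$. Two vertex-coloured graphs are WL equivalent iff they have equal colour-preserving counts from all vertex-coloured trees (Dvořák, 2010; Dell et al., 2018).
- **(F3)** For $k\ge2$, the $k$-WL test counts no graph of treewidth at least $k$ (Neuen, 2024).
- **(F4)** A *quotient* of $F$ is obtained by partitioning $V(F)$ into independent sets and identifying each part to a vertex. The subgraph count $\mathrm{sub}(F,\cdot)$ is a linear combination of the functions $\hom(Q,\cdot)$ over the quotients $Q$ of $F$, with every coefficient nonzero (Curticapean et al., 2017).

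## 3. SWL and the WL Hierarchy

Let $\mathcal C_p$ be the class of chordal graphs whose cliques have at most $p+1$ vertices. Thus $\mathcal C_1$ consists of the forests and $\mathcal C_\infty$ of all chordal graphs.

**Theorem 2.** *Let $1\le p\le\infty$.*

*(a) For any class $\mathcal F$, the relation $\approx_{\mathcal F}$ implies $\equiv_p$ if and only if it determines $\hom(F,\cdot)$ for every $F\in\mathcal C_p$.*

*(b) The relation $\approx_{\mathcal C_p}$ determines $\hom(F,\cdot)$ only for $F\in\mathcal C_p$. In particular, $\mathrm{SWL}_p$ counts no graph outside $\mathcal C_p$.*

The theorem applies to any model described by homomorphism counts. For the WL hierarchy it gives the following.

**Corollary 3.** *Let $k\ge2$ and $1\le p\le\infty$.*

*(a) $k$-WL is at least as powerful as $\mathrm{SWL}_p$ iff $k\ge p+1$.*

*(b) $\mathrm{SWL}_p$ is at least as powerful as $k$-WL iff $k=2$.*

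*(c) For finite $p$, $\mathrm{SWL}_{p+1}$ is strictly more powerful than $\mathrm{SWL}_p$.*

*(d) If $k\le p$, then for every $s$ the test $\mathrm{SWL}_p$ separates two $k$-WL equivalent graphs that have the same number of copies of every graph on at most $s$ vertices.*

Parts (a) and (b) contain both theorems of Bodnar et al. For finite $p$, part (d) shows that the advantage over $k$-WL persists when the two complexes have equally many simplices in each dimension.

## 4. Patterns Counted by SWL

Theorem 2 does not say that SWL counts every graph in $\mathcal C_p$. A symmetry condition decides this.

**Definition 4.** Let $F$ be chordal and $K_4$-free, and let $uvw$ be a triangle. The *wing* at $uv$ with *tip* $w$ is the subgraph induced by $u$, $v$ and the component of $F-\{u,v\}$ containing $w$. It is *symmetric* if it has an automorphism exchanging $u$ and $v$. A graph is *tame* if it is chordal and $K_4$-free and each edge has at most one asymmetric wing.

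**Theorem 5.** *$\mathrm{SWL}_2$ counts a graph $F$ if and only if $F$ is tame. For $K_4$-free $F$, the same equivalence holds for $\mathrm{SWL}_p$ whenever $2\le p\le\infty$.*

For example, a graph in $\mathcal C_2$ is tame if each block has at most three triangles. Now take the strip of four triangles, with vertices $1,\dots,6$ and edges between numbers differing by one or two. It has two asymmetric wings at the edge $34$, so SWL cannot count it in any dimension.

**Corollary 6.** *For $2\le p\le\infty$, there is no class $\mathcal F$ for which $\approx_{\mathcal F}$ equals $\equiv_p$.*

In the terminology of Zhang et al. (2024), the homomorphism expressivity of $\mathrm{SWL}_p$ does not exist. Subgraph counts can still be classified.

**Corollary 7.** *$\mathrm{SWL}_2$ determines $\mathrm{sub}(F,\cdot)$ iff every quotient of $F$ is chordal and $K_4$-free. For any $p$, if $\mathrm{SWL}_p$ determines $\mathrm{sub}(F,\cdot)$, then every quotient of $F$ lies in $\mathcal C_p$.*

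**Consequences for MPSNs.** On constant input features, MPSNs are at most as powerful as SWL, and they attain this bound with injective layers and enough depth (Bodnar et al., 2021, Lemma 9 and Theorem 10). The results above therefore describe the distinguishing power of MPSNs too.

## 5. Higher Dimensions and Reconstruction

The *deck* of a loopless multigraph is the multiset of isomorphism types of its vertex-deleted submultigraphs. The Kelly-Ulam conjecture says that a simple graph on at least three vertices is determined by its deck; see Dufresne et al. (2026) for a recent account. We consider its extension to multigraphs.

For a loopless multigraph $X$ on $[n]$, form $F_X$ from the complete graph on $[n]$ by adding, for each edge $ij$ of $X$, a new vertex adjacent to $i$ and $j$. This is a split graph, and so it is chordal.

**Theorem 8.** *For every $N\ge3$, the following are equivalent.*

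*(i) $\mathrm{SWL}_\infty$ counts $F_X$ for every loopless multigraph $X$ with between $3$ and $N$ vertices.*

*(ii) Every loopless multigraph with between $3$ and $N$ vertices is determined by its deck.*

## 6. Discussion and Conclusion

**Expressivity of Topological Networks.** Jogl et al. (2023) simulate simplicial refinement on a transformed graph. Vialle et al. (2026) and Baris (2026) show that boundary and co-boundary messages suffice, and Lemma 9 below is that fact. Akbari et al. (2026) give a logic and a pebble game on complexes, and Eitan et al. (2025) exhibit topological invariants that higher-order message passing misses. SWL is known to reduce to WL on triangle-free graphs (*3-WL in Depth*, Proposition 53), which already gives Corollary 3(b). Parts (a) and (c) can also be obtained from clique counts and standard facts about $k$-WL. Our contribution lies in the characterisations in Theorems 2, 5 and 8, and in their remaining corollaries.

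**Homomorphism Counts.** Colour refinement has been characterised by acyclic patterns on hypergraphs (Böker, 2019) and on relational structures (Scheidt and Schweikardt, 2024). The latter result is the closest to Theorem 2, since acyclic structures are the relational counterpart of chordal graphs. It concerns ordered tuples, and Corollary 6 shows that no such equivalence holds for unordered cliques. Černý (2026) characterises bounded-pathwidth counts by walks through arbitrary vertex subsets.

Our proofs borrow the parity gadgets of Cai et al. (1992), in the form used by Roberson (2022), and the twist operation of Whitney (1933). Invariant polynomials were applied to reconstruction by Pouzet and Thiéry (2001).

**Conclusion.** We have identified the homomorphism counts needed to simulate SWL in every dimension, and the counts that SWL determines in dimension two. We have not classified the patterns containing $K_4$ when $p\ge3$. By Theorem 8, that problem includes multigraph reconstruction when the dimension is unbounded.

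# Appendix

## A. Proofs of the Hierarchy Results

Call a colouring of $\mathcal K\sqcup\mathcal L$ *stable* if the colour of a simplex determines its dimension and the multisets of colours in its boundary and co-boundary. Call it *balanced* if each colour occurs equally often in $\mathcal K$ and $\mathcal L$.

**Lemma 9.** *$\mathcal K\equiv\mathcal L$ iff $\mathcal K\sqcup\mathcal L$ has a stable balanced colouring.*

*Proof.* The limiting SWL colouring is stable, and it is balanced if $\mathcal K\equiv\mathcal L$. Conversely, a stable colour of $\sigma$ determines its upper multiset: for each co-boundary simplex, list its boundary colours and remove one occurrence of the colour of $\sigma$. The lower multiset is determined in the same way. By induction, a stable colouring refines every SWL colouring, and balance passes to coarser colourings. ∎

So $\equiv$ is WL equivalence of Hasse graphs coloured by dimension. Restricting a colouring to a skeleton shows that $\equiv_q$ implies $\equiv_p$ for $q\ge p$.

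The next lemma is a known argument (see Curticapean et al., 2017; Seppelt, 2023). Here $\times$ is the categorical product.

**Lemma 10.** *Suppose $\approx_{\mathcal F}$ determines a finite sum $\sum_i a_i\hom(F_i,\cdot)$, with the $F_i$ pairwise non-isomorphic and all $a_i\neq0$. Then it determines each $\hom(F_i,\cdot)$.*

*Proof.* If $G\approx_{\mathcal F}H$, then $G\times X\approx_{\mathcal F}H\times X$ for every $X$. Hence
$$\sum_i a_i\bigl(\hom(F_i,G)-\hom(F_i,H)\bigr)\hom(F_i,X)=0$$
for every $X$, and (F1) applies. ∎

We now show that counterexamples may be built as arbitrary complexes and then converted to graphs. Let $\hom(F,\mathcal K)$ count the vertex maps that send every clique of $F$ bijectively onto a simplex of $\mathcal K$.

**Lemma 11.** *To each complex $\mathcal K$ on $N$ vertices one can assign a graph $\Phi(\mathcal K)$ such that:*

*(a) $\mathcal K\equiv\mathcal L$ implies $\Phi(\mathcal K)\equiv_\infty\Phi(\mathcal L)$;*

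*(b) for chordal $F$, $\hom(F,\Phi(\mathcal K))=\gamma\hom(F,\mathcal K)$, where $\gamma>0$ depends only on $F$ and $N$.*

*Proof.* For every vertex set $\tau$ with $|\tau|\ge2$, choose bits $b(\tau,v)\in\mathbb F_2$, for $v\in\tau$, whose sum is $0$ if $\tau\in\mathcal K$ and $1$ otherwise. A vertex of $\Phi(\mathcal K)$ *over* $v$ is a family of bits $x_{\tau,w}$, indexed by $\tau\ni v$ and $w\in\tau\setminus\{v\}$, satisfying
$$\sum_{w\in\tau\setminus\{v\}}x_{\tau,w}=b(\tau,v)\quad\text{for each such }\tau .$$
Vertices $x$ over $v$ and $y$ over $w$ are adjacent if $v\ne w$ and $x_{\tau,w}=y_{\tau,v}$ for all $\tau\supseteq\{v,w\}$.

A clique projects injectively onto a set $S$. If $|S|\ge2$, sum its equations for $\tau=S$. The left sides cancel in pairs, so $S\in\mathcal K$.

Now fix a possibly empty clique over $S$, and a vertex $v\notin S$ with $S\cup\{v\}\in\mathcal K$. We count the vertices over $v$ that extend the clique. For each $\tau\ni v$, adjacency prescribes all but $r=|\tau\setminus(S\cup\{v\})|$ of the bits $x_{\tau,w}$. If $r\ge1$, the equation has $2^{r-1}$ solutions. If $r=0$, then $\tau\in\mathcal K$, and summing the equations of the clique vertices over $\tau\setminus\{v\}$ shows that the prescribed bits satisfy the equation at $v$. The number of extensions is therefore a positive integer $\lambda_{|S|}$ depending only on $|S|$ and $N$.

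For (a), both complexes have $N$ vertices. Take a stable balanced colouring and give each clique the colour of its projection $S$. Boundary multisets are unchanged, co-boundary multiplicities are multiplied by $\lambda_{|S|}$, and $S$ has $\lambda_0\cdots\lambda_{|S|-1}$ cliques over it. The new colouring is thus stable and balanced.

For (b), order $V(F)$ so that the earlier neighbours of each vertex $y$ form a clique, of size $j(y)$. Every homomorphism projects to a map counted by $\hom(F,\mathcal K)$, and every such map has $\gamma=\prod_y\lambda_{j(y)}$ lifts. ∎

**Proof of Theorem 2.** (a) A *graded tree* is a tree $T$ with integer labels $0\le d(t)\le p$ that differ by one across each edge. Let $N_T(G)$ count the assignments of a $d(t)$-simplex of $\mathrm{Cl}_p(G)$ to each node $t$ such that adjacent nodes receive incident simplices. By Lemma 9 and (F2), $G\equiv_pH$ iff $N_T(G)=N_T(H)$ for all graded trees.

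Order each assigned simplex, writing it as an injection $x_t:[d(t)+1]\to V(G)$. For an edge $st$ with $d(s)<d(t)$, there is a unique injection $g_{st}$ with $x_s=x_t\circ g_{st}$. Given a family $g=(g_{st})$, glue the complete graphs on the sets $[d(t)+1]$ along these injections to get a graph $F_g$. Since $T$ is a tree, the complete graphs embed in $F_g$ and are the bags of a tree decomposition. So $F_g$ is a connected member of $\mathcal C_p$. The ordered assignments with this $g$ are exactly the homomorphisms from $F_g$, whence
$$N_T(G)\prod_t(d(t)+1)!=\sum_g\hom(F_g,G).\tag{1}$$
This proves the "if" direction.

Every connected $F\in\mathcal C_p$ occurs as some $F_g$. Indeed, take a tree decomposition into maximal cliques. Adjacent cliques intersect, so each tree edge can be replaced by a path that removes vertices one at a time down to the intersection and then adds vertices one at a time. The inclusion maps give $g$.

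If $\approx_{\mathcal F}$ implies $\equiv_p$, it determines each sum (1). No terms cancel, so by Lemma 10 it determines $\hom(F,\cdot)$ for connected $F\in\mathcal C_p$. Counts multiply over components, which finishes (a).

(b) Suppose $F$ has an induced cycle $Z$ of length at least four. Let $\varepsilon_0=0$ on $E(Z)$, and let $\varepsilon_1$ be the indicator of one edge. Form $G_i$ by replacing each $z\in Z$ with two vertices $(z,a)$, $a\in\mathbb F_2$. Both keep the neighbours of $z$ outside $Z$. For $zz'\in E(Z)$, join $(z,a)$ to $(z',a')$ when $a+a'=\varepsilon_i(zz')$.

Both graphs project onto $F$. The lifts to $G_i$ of a homomorphism $\varphi:C\to F$ are the solutions of the system
$$a_y+a_{y'}=\varepsilon_i(\varphi(y)\varphi(y')),\qquad yy'\in E(C[\varphi^{-1}(Z)]).$$
For $i=1$, it has either no solutions or as many as for $i=0$. If $C$ is chordal, then $C[\varphi^{-1}(Z)]$ is chordal and triangle-free, hence a forest, and the system is solvable. For $C=F$ and $\varphi=\mathrm{id}$, it is not solvable. So $G_0\approx_{\mathcal C_\infty}G_1$, while $\hom(F,G_0)>\hom(F,G_1)$.

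Suppose instead that $F$ is chordal with clique number $n\ge p+2$. Let $\mathcal K$ be the full simplex on $n$ vertices and $\mathcal L$ its boundary. Then $\hom(C,\mathcal K)=\hom(C,\mathcal L)$ for all $C\in\mathcal C_p$. As $F$ is $n$-colourable, $\hom(F,\mathcal K)>0=\hom(F,\mathcal L)$. Lemma 11(b) turns these complexes into the required graphs. ∎

**Proof of Corollary 3.** The largest treewidth in $\mathcal C_p$ is $p$, so (a) follows from Theorem 2, (F2) and (F3). For (b), the vertex colours of SWL refine those of WL, while 3-WL counts $C_4\notin\mathcal C_p$. For (c), $\mathrm{SWL}_{p+1}$ counts $K_{p+2}\notin\mathcal C_p$.

For (d), choose a connected $F\in\mathcal C_p$ that contains $K_{k+1}$ and has more than $s$ vertices. By (F3), there are $k$-WL equivalent graphs $G,H$ with different counts from $F$. By (F1), after clearing denominators and taking disjoint unions, there are graphs $X,Y$ with different counts from $F$ and equal counts from all connected graphs on at most $s$ vertices. Put
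$$G^*=(G\times X)\sqcup(H\times Y),\qquad H^*=(H\times X)\sqcup(G\times Y).$$
For connected $C$,
$$\hom(C,G^*)-\hom(C,H^*)=\bigl(\hom(C,G)-\hom(C,H)\bigr)\bigl(\hom(C,X)-\hom(C,Y)\bigr).$$
Let $\mathcal F$ consist of the graphs that have treewidth less than $k$ or at most $s$ vertices. The pair $G^*,H^*$ shows that $\approx_{\mathcal F}$ does not determine $\hom(F,\cdot)$. By Theorem 2(a), some $\approx_{\mathcal F}$-equivalent pair is separated by $\mathrm{SWL}_p$. By (F2) and (F4), that pair has the stated properties. ∎

## B. Proofs of the Counting Results

Throughout B.1 and B.2, $F$ is connected, chordal and $K_4$-free, and has an edge.

Removing simplicial vertices shows that each block $B$ is an edge or a *2-tree*: a graph grown from a triangle by repeatedly joining a new vertex to both ends of an edge. For a 2-tree, the incidence graph $I(B)$ of edges and triangles is a tree whose leaves are edges of $B$. Distinct wings at $uv$ meet only in $u$ and $v$. Their other vertices are called *inner*.

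For $y\in V(B)$, the *pendant* $F_{B,y}$ is the component of $y$ in $F-E(B)$, rooted at $y$. Each component of $F_{B,y}-y$, together with the root, induces a *limb* of $B$. The *size* $|P|$ of a graph $P$ is its number of edges.

We regard a wing at $uv$ as having ordered roots $(u,v)$. Its *reverse* exchanges the roots. Given a triangle $uvw$, let $A_{uv}$ be the multiset of isomorphism types of the wings at $(u,v)$ with tip other than $w$, and similarly for the other ordered pairs. The wing at $uv$ with tip $w$ consists of the triangle, the pendant at $w$, and the wings in $A_{wu}$ and $A_{wv}$. In this wing, $w$ is the only common neighbour of $u$ and $v$. Hence
$$\text{the wing at }uv\text{ with tip }w\text{ is symmetric}\iff A_{wu}=A_{wv}.\tag{2}$$

### B.1. Tame Patterns Are Counted

Fix a stable balanced colouring of $\mathrm{Cl}_2(G)\sqcup\mathrm{Cl}_2(H)$. A *colour function* is a function on vertices, or on edges, that is constant on colour classes. The *type* of an ordered triangle $(a,b,c)$ is the list of colours of $a,b,c,bc,ac,ab,abc$.

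**Lemma 12.** *Let $\theta$ be a function of the type of an ordered triangle. With sums taken over triangles,*

*(a) $\sum_c\bigl(\theta(a,b,c)+\theta(b,a,c)\bigr)$ is a colour function of the edge $ab$;*

*(b) $\sum_{b,c}\theta(a,b,c)$ is a colour function of the vertex $a$.*

*Proof.* The colour of a triangle determines the multiset of its edge colours, and hence that of its vertex colours. Together with the colour of one edge, it therefore determines the colour of the opposite vertex. It follows that the colours of $abc$ and $ab$ determine the unordered pair of types of $(a,b,c)$ and $(b,a,c)$. Stability gives (a).

For (b), it remains to count the triangles of colour $t$ at $a$ whose edge opposite $a$ has colour $e$. Let $n_{t,e}$ count the pairs consisting of an edge of colour $e$ at $a$ and a triangle of colour $t$ containing that edge. This is a colour function of $a$. If a triangle of colour $t$ has $\mu$ edges of colour $e$, the required number is $\frac{\mu}{2}\sum_{e'}n_{t,e'}-n_{t,e}$. ∎

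**Lemma 13.** *Let $F$ be tame.*

*(a) If the wing at $uv$ with tip $w$ is symmetric, then so is every wing in $A_{wu}=A_{wv}$.*

*(b) Each 2-tree block has a triangle $\Delta$ such that every wing at an edge of $\Delta$ with tip outside $\Delta$ is symmetric.*

*Proof.* (a) Suppose not. By tameness, $A_{wu}=A_{wv}$ has exactly one asymmetric member, and the wings at $wu$ with tip $v$ and at $wv$ with tip $u$ are symmetric. By (2), $A_{vw}=A_{vu}$ and $A_{uv}=A_{uw}$. Reversing the first equality gives
$$A_{wu}=A_{wv}=A_{uv}=A_{uw}.$$
But a multiset with exactly one asymmetric member cannot equal its reverse.

(b) Start at any triangle. If it has an offending wing, move to the triangle formed by the roots and tip of that wing. By tameness, every other wing at the edge just crossed is symmetric, so the next move uses a different edge. This walk in the finite tree $I(B)$ never backtracks, so it stops. ∎

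**Proposition 14.** *If $F$ is tame and $G\equiv_2H$, then $\hom(F,G)=\hom(F,H)$.*

*Proof.* Choose a block $B_0$ whose largest pendant is as small as possible. For $B\ne B_0$, let $x_B$ be the vertex whose pendant contains $B_0$. Every other pendant of $B$ is smaller than the pendant of $B_0$ containing $B$. By the choice of $B_0$, the pendant at $x_B$ is therefore the unique largest pendant of $B$.

We work inwards from the leaves of the block tree. Fix $B\neq B_0$ and put $x=x_B$. Let $h_y(a)$ count the homomorphisms $F_{B,y}\to G\sqcup H$ that send $y$ to $a$. Assuming that $h_y$ is a colour function for each $y\ne x$, we show that
$$Z_B(a)=\sum_{\substack{\varphi:B\to G\sqcup H\\ \varphi(x)=a}}\ \prod_{y\neq x}h_y(\varphi(y))$$
is one as well. This sustains the induction, because $h_y$ is the product of the $Z_C$ over the blocks $C$ with $x_C=y$. If $B$ is an edge, the claim follows from stability. Otherwise take $\Delta$ from Lemma 13(b).

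First consider a symmetric wing at an edge $uv$ of $B$, with tip $w$, that does not have $x$ as an inner vertex. The number of its homomorphisms sending $(u,v)$ to an edge $(a,b)$ is
$$\sum_c g(ac)\,g(bc)\,h_w(c),$$
where $g$ is the product of the corresponding counts over $A_{wu}=A_{wv}$. By Lemma 13(a), Lemma 12(a) and induction on the wing, this is a colour function of $ab$.

If $x\in\Delta$, the number of extensions of a given image of $\Delta$ is thus a function of its type, and Lemma 12(b) applies.

If $x\notin\Delta$, write $\Delta=uvz$ so that $x$ is inner in a symmetric wing $W$ at $uv$ with tip $w\ne z$. An automorphism of $W$ exchanging $u$ and $v$ preserves the block $B\cap W$ and permutes the pendants at its inner vertices. It therefore fixes $x$. It also exchanges the wings at $wu$ with those at $wv$, so it fixes no vertex of $B$ except $w$. Hence $x=w$.

Let $f(a,b)$ be the rooted count of the wing at $uv$ with tip $z$. By the choice of $\Delta$, we have $f(a,b)=\sum_d g_1(ad)g_2(bd)h_z(d)$ for colour functions $g_1,g_2$. By Lemma 12(a),
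$$m(ab)=h_u(a)h_v(b)f(a,b)+h_u(b)h_v(a)f(b,a)$$
is a colour function. So is the product $s(ab)$ of the counts of the wings at $uv$ with tips other than $x$ and $z$. By Lemma 13(a), the wings of $W$ at $xu$ and at $xv$ with tips outside $uvx$ contribute the same colour function $g$. Therefore
$$Z_B(c)=\sum_{\{a,b\}:\ abc\text{ a triangle}}g(ac)\,g(bc)\,s(ab)\,m(ab),$$
which is a colour function by Lemma 12(b).

Finally, for $B_0$ choose $x$ in $\Delta$, or any $x$ if $B_0$ is an edge. Then $\hom(F,G)=\sum_{a\in V(G)}h_x(a)Z_{B_0}(a)$, and likewise for $H$. The two sums agree because the colouring is balanced. ∎

### B.2. Counted Patterns Are Tame

Let $uv$ be an edge of a 2-tree block $B$, and let $S$ be a set of wings at $uv$. The *twist* $B^S$ is the 2-tree on $V(B)$ obtained by exchanging the roles of $u$ and $v$ inside each wing in $S$. The edges and triangles of $B^S$ correspond to those of $B$, and this correspondence gives $I(B^S)\cong I(B)$.

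A *reassembly* of $B^S$ is obtained by attaching $F_{B,y}$ at each $y\ne u,v$, and attaching each limb of $B$ at $u$ or $v$ to either of these two vertices.

**Lemma 15.** *If $\mathrm{SWL}_\infty$ counts $F$, then every twist $B^S$ has a reassembly isomorphic to $F$.*

*Proof.* Let $\kappa:V(B)\to T$ be the quotient map identifying $u$ with $v$ and nothing else. Choose an arbitrary rooted graph $R_t$ for each $t\in T$. For a set $J$ of triangles of $B$, let $\mathcal K_J$ be the complex consisting of all vertices and edges of $B$ and the triangles in $J$. Let $\mathcal L_J$ be the corresponding complex for $B^S$.

For $m\ge1$, let $\Gamma=\mathbb Z_3^{[m]\times V(B)}$, with standard basis $e_{i,y}$. On the vertex set $T\times\Gamma$, place a copy of $\mathcal K_J$ for each $(i,a)\in[m]\times\Gamma$ through the injection
$$y\mapsto(\kappa(y),\,a+e_{i,y}).$$
For $y\ne z$, the difference $e_{i,y}-e_{i,z}$ determines $i,y,z$. So distinct copies share at most one vertex. At each vertex $(t,a)$, attach a private copy of $\mathrm{Cl}_2(R_t)$ by its root. Call the result $\mathcal K_J[m]$, and construct $\mathcal L_J[m]$ in the same way.

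Colour each simplex in a copy of $\mathrm{Cl}_2(R_t)$, including the root, by $t$ and its original in $R_t$. Colour each remaining edge or triangle by its original in $B$, using the correspondence for $B^S$. The correspondence preserves edge-triangle incidence and the $\kappa$-images of the ends of each edge. Moreover, $(t,a)$ is the image of each $y\in\kappa^{-1}(t)$ in exactly $m$ copies. The colouring is therefore stable and balanced. By Lemma 11,
$$\hom(F,\mathcal K_J[m])=\hom(F,\mathcal L_J[m]).\tag{3}$$

A map counted on the left sends each block of $F$ into a single copy of $\mathcal K_J$ or of some $R_t$. This is because the copies are edge-disjoint and the triangles of a block are connected through edges. For each block, record the induced map into $\mathcal K_J$ or $R_t$, forgetting which copy was used. Call such a record *consistent* if the blocks agree on the colour assigned to each cut vertex.

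A consistent record with $j$ blocks in $\mathcal K_J$ comes from exactly $|\Gamma|m^j$ maps. Indeed, there are $|\Gamma|$ choices for the image of a first vertex. Moving outwards in the block tree, there are then $m$ choices of copy for each block in $\mathcal K_J$, and one choice for every other block.

So the left side of (3), divided by $|\Gamma|$, is a polynomial in $m$. Its linear coefficient is
$$\sum_{C\text{ block of }F}\ \sum_{\varphi:C\to\mathcal K_J}\ \prod_{t\in T}\hom^\bullet\bigl(P_t(C,\varphi),R_t\bigr).\tag{4}$$
Here $P_t(C,\varphi)$ is obtained by identifying the roots of the pendants $F_{C,y}$ with $\kappa\varphi(y)=t$. It is a single vertex if there are none. By (3), the sum (4) equals its analogue for $\mathcal L_J$.

Apply inclusion-exclusion over $J$. The sum (4) over maps $C\to B$ that cover every triangle equals the same sum over maps $C\to B^S$ that cover every triangle. The $R_t$ vary independently, so by (F1) the same tuples $(P_t)_{t\in T}$ occur on both sides, up to isomorphism. In particular, the tuple of $(B,\mathrm{id})$ is the tuple of some $\varphi:C\to B^S$ covering every triangle.

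The total size of this tuple is $|F|-|B|=|F|-|C|$. Thus the 2-trees $C$ and $B^S$ have equally many edges, and hence equally many vertices. Since $\varphi$ covers all vertices and edges, it is an isomorphism. Equality of the tuples now says that $F$, viewed as $C$ with its pendants, is a reassembly of $B^S$. ∎

**Lemma 16.** *If a reassembly $F'$ of $B^S$ is isomorphic to $F$, then some isomorphism $F\to F'$ takes $B$ to $B^S$.*

*Proof.* The two blocks have the same multiset of limbs. If there are none, the claim is immediate. Otherwise let $L$ be a largest limb and put $s=|F|-|L|$. The *truncation* of a block labels each of its vertices by the isomorphism type of its pendant if that pendant has size less than $s$, and by $*$ otherwise.

Let $C$ be a block inside a limb $L'$. Its pendant towards $B$ or $B^S$ has size at least $|F|-|L'|\ge s$. Its other pendants are the same in $F$ and $F'$. So $C$ has the same truncation in both graphs. Isomorphic graphs have equal multisets of truncations, and cancelling shows that $B$ and $B^S$ have isomorphic truncations.

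In either block, a pendant not containing $L$ has size less than $s$. So at most one vertex is labelled $*$. Its limbs are those left in the common multiset after removing the limbs at the other vertices. The isomorphism of truncations therefore preserves all pendants, and it extends to $F\to F'$. ∎

**Proposition 17.** *If $\mathrm{SWL}_\infty$ counts $F$, then $F$ is tame.*

*Proof.* Suppose an edge $uv$ of a block $B$ has two asymmetric wings. All leaves of $I(B)$ lie on one side of its bipartition, so it has a unique centre. Define *depth* as distance from the centre. A wing at $ab$ with tip $c$ is *outer* if $abc$ is deeper than $ab$. At each edge, at most one wing is not outer. Let $O_{ab}$ be the multiset of types of outer wings with ordered roots $(a,b)$.

Let $S$ be any set of outer wings at $uv$. By Lemmas 15 and 16, there is an isomorphism from $F$ to a reassembly $F'$ that takes $B$ to $B^S$. It preserves depth. On the other hand, if $ab\ne uv$ has the same depth as $uv$, then its outer wings contain no twisted triangle and have neither $u$ nor $v$ as an inner vertex. So $O_{ab}$ is the same in $F$ and $F'$.

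*Case 1: $O_{uv}$ has $r\ge2$ asymmetric members.* Give each asymmetric wing type a sign $\pm1$, opposite to the sign of its reverse, and give symmetric types sign $0$. Let $\eta(ab)$ be the absolute value of the sum of the signs in $O_{ab}$. The multiset of values of $\eta$ at the depth of $uv$ is the same in $F$ and $F'$, so $\eta(uv)$ is unchanged by every $S$. But one choice of $S$ makes it $r$ and another makes it $r-2$, a contradiction.

*Case 2: $O_{uv}$ has exactly one asymmetric member.* Then $\alpha=O_{uv}$ differs from $\alpha'=O_{vu}$, and the non-outer wing at $uv$ is asymmetric. Let $z$ be its tip. Take $S$ to be all outer wings at $uv$, which exchanges $\alpha$ and $\alpha'$.

Call a vertex $y$ of a triangle $yy'y''$ a *corner* if $yy'$ and $yy''$ are both deeper than the triangle. Its *value* is the unordered pair $\{O_{yy'},O_{yy''}\}$. The multiset of corner values of triangles at the depth of $uvz$ is the same in $F$ and $F'$. Only the corners $u,v$ of $uvz$ can change value.

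If $uvz$ is not the centre, it has exactly one corner, say $u$. Its value changes from $\{\alpha,O_{uz}\}$ to $\{\alpha',O_{uz}\}$, a contradiction.

If $uvz$ is the centre, put $\beta=O_{uz}$ and $\beta'=O_{vz}$. By (2), $\beta\ne\beta'$. The values $\{\alpha,\beta\}$ and $\{\alpha',\beta'\}$ are replaced by $\{\alpha',\beta\}$ and $\{\alpha,\beta'\}$. Neither new value equals $\{\alpha,\beta\}$, again a contradiction. ∎

### B.3. The Classification

**Proof of Theorem 5.** A graph is tame iff its components are, and a single vertex is both tame and counted. By Proposition 14, tame graphs are counted by $\mathrm{SWL}_2$, and hence by $\mathrm{SWL}_p$ for all $p\ge2$.

Conversely, let $F$ be $K_4$-free and counted by $\mathrm{SWL}_p$. Then it is counted by $\mathrm{SWL}_\infty$, and it is chordal by Theorem 2(b). Let $F_1,\dots,F_r$ be its non-isomorphic components, with multiplicities $m_i$. If $G\equiv_\infty H$, then $G\sqcup X\equiv_\infty H\sqcup X$ for every $X$. Therefore
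$$\prod_i\bigl(\hom(F_i,G)+y_i\bigr)^{m_i}=\prod_i\bigl(\hom(F_i,H)+y_i\bigr)^{m_i}$$
whenever $y=(\hom(F_i,X))_i$. By (F1), these vectors include all positive integer combinations of some basis of $\mathbb R^r$. The two polynomials in $y$ are thus equal, and unique factorisation gives $\hom(F_i,G)=\hom(F_i,H)$. So each component is counted, and is tame by Proposition 17.

Finally, $\mathrm{SWL}_2$ counts no graph containing $K_4$, by Theorem 2(b). ∎

**Proof of Corollary 6.** If $\approx_{\mathcal F}$ were equal to $\equiv_p$, then $\mathrm{SWL}_p$ would count all of $\mathcal C_p$, by Theorem 2(a). The strip of four triangles lies in $\mathcal C_2$ and is not tame, contradicting Theorem 5. ∎

**Proof of Corollary 7.** If $\equiv_p$ determines $\mathrm{sub}(F,\cdot)$, then so does $\approx_{\mathcal C_p}$. By (F4), Lemma 10 and Theorem 2(b), every quotient of $F$ lies in $\mathcal C_p$.

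Conversely, suppose all quotients lie in $\mathcal C_2$. By (F4) and Theorem 5, it suffices to show that each quotient $Q$ is tame. If it is not, some edge $uv$ has an asymmetric wing with tip $w$ and another wing with tip $x$. By (2), after possibly exchanging $u$ and $v$, there is a triangle $uwz$ with $z\ne v$. The vertices $z$ and $x$ are inner in different wings at $uv$, so they are distinct and non-adjacent. Identifying them creates a $K_4$ with $u,v,w$. The result is a quotient of $F$, a contradiction. ∎

## C. Proof of the Reconstruction Result

For a symmetric array $M$ on an $n$-element set and a multigraph $X$ on $[n]$ with multiplicities $X_{ij}$, put
$$P_X(M)=\sum_\pi\prod_{i<j}M(\pi i,\pi j)^{X_{ij}},$$
where $\pi$ ranges over the bijections from $[n]$ to that set. For a simplex $\sigma$ of a complex $\mathcal K$, let $M_\sigma$ be the multigraph on $\sigma$ in which the multiplicity of a pair is the number of triangles of $\mathcal K$ containing it. Choosing first the image of the clique $[n]$ gives
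$$\hom(F_X,\mathcal K)=\sum_{\sigma\in\mathcal K,\ |\sigma|=n}P_X(M_\sigma).\tag{5}$$

**Proof of Theorem 8.** Assume (ii). For $2\le|\sigma|\le N$, a stable colour of $\sigma$ determines $M_\sigma$ up to isomorphism. For an edge, the multiplicity is the size of its co-boundary. For a larger simplex, the boundary colours determine the deck of $M_\sigma$ by induction, and (ii) applies. Now (5) and Lemma 9 give (i).

Suppose (ii) fails, and let $Y,Y'$ be non-isomorphic multigraphs on $n\le N$ vertices with the same deck. A multigraph on three vertices is determined by its three multiplicities, so $n\ge4$. Choose $q$ larger than all multiplicities of $Y$ and $Y'$, and take disjoint sets
$$V_i=\mathbb Z_q^{[n]\setminus\{i\}}\times\mathbb Z_{n!},\qquad i\in[n].$$
For $i\ne j$, give the pair $(a,z)\in V_i$, $(b,z')\in V_j$ the weight $a_j+b_i$, read in $\{0,\dots,q-1\}$.

A *transversal* is a set meeting each $V_i$ at most once. The weights make a transversal $S$ into a multigraph $W_S$. If $S$ misses $V_i$, then each list of weights towards $S$ is realised by exactly $q^{n-1-|S|}n!$ vertices of $V_i$.

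Define a complex $\mathcal K_Y$ in three steps.

1. Include all nonempty transversals with at most $n-1$ vertices.
2. Include an $n$-vertex transversal $S$ if $W_S\cong Y$ and its $\mathbb Z_{n!}$-coordinates sum to one of $1,\dots,|\mathrm{Aut}\,Y|$. Call these the *top* simplices.
3. On each transversal edge of weight $w$, attach $w$ triangles, each with a new third vertex.

Define $\mathcal K_{Y'}$ likewise. Colour the simplices from step 1 by the isomorphism type of $W_S$. Give all top simplices one new colour. Give the simplices added in step 3 new colours recording their dimension and $w$.

We check that this colouring is stable. Let $S$ be a transversal with $n-1$ vertices, and suppose $W_S$ occurs $d$ times in the common deck. There are $d\,|\mathrm{Aut}\,W_S|$ isomorphisms from $W_S$ onto vertex-deleted submultigraphs of $Y$. Hence $d\,|\mathrm{Aut}\,W_S|/|\mathrm{Aut}\,Y|$ lists of weights extend $W_S$ to a copy of $Y$. Each list gives $|\mathrm{Aut}\,Y|$ top simplices. So $S$ lies in $d\,|\mathrm{Aut}\,W_S|$ top simplices of $\mathcal K_Y$, and in equally many of $\mathcal K_{Y'}$.

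The boundary colours of any top simplex form the common deck. The boundary colours of every other transversal are determined by its isomorphism type. The remaining co-boundary counts, including those from step 3, are determined by colour because all lists of weights are realised equally often. The simplices added in step 3 have identical neighbourhood colours whenever they have the same dimension and $w$. The colouring is therefore stable.

The two complexes differ only in their top simplices, and double counting shows that they have the same number $D>0$ of these. So the colouring is balanced, and $\mathcal K_Y\equiv\mathcal K_{Y'}$.

Since $n\ge4$, the only simplices with $n$ vertices are the top ones, and a transversal edge of weight $w$ lies in $t_0+w$ triangles, where $t_0=(n-2)|V_1|$. By (5),
$$\hom(F_X,\mathcal K_Y)=D\,P_X(Y+t_0),\qquad \hom(F_X,\mathcal K_{Y'})=D\,P_X(Y'+t_0),$$
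where $t_0$ is added to every multiplicity.

The polynomials $P_X$ are the symmetrised monomials, so they span the polynomials invariant under permuting the $n$ vertices. Such polynomials separate orbits: average a polynomial that equals $1$ on one orbit and $0$ on another. Hence $P_X(Y+t_0)\ne P_X(Y'+t_0)$ for some $X$ on $[n]$. By Lemma 11, the graphs $\Phi(\mathcal K_Y)$ and $\Phi(\mathcal K_{Y'})$ are $\mathrm{SWL}_\infty$ equivalent and have different counts from $F_X$. So (i) fails. ∎
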